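# Optimal Nonovershooting Control of Stochastic Strict-Feedback Systems Under Unknown Control Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the control energy needed to avoid overshoot when the control direction is unknown. The plant is a strict-feedback system of any order with known drift, measured state, unit white noise in the input channel and no input amplitude limit. For an unknown constant gain and a finite-horizon specification, we prove that the problem is equivalent, up to an arbitrarily small slack, to testing sequentially whether a Brownian motion has zero drift. The plant matters only through the probability $p\in(0,1)$ that it meets the specification without control. Consequently, the optimal success probability under an energy budget is exactly the power of the two-sided Gaussian test of level $p$. For bounded state-dependent gains of unknown fixed sign and magnitude at least one, the minimax mean energy for almost sure success lies between $2\ln(2/p)-2p$ and $2\ln(2/p)$, against $2\ln(1/p)$ for a known sign. For the same gains, an explicit filter removes the known-direction assumption from any well-posed feedback law. It preserves all almost sure properties of the state and adds a mean energy of at most $2\ln2$ over the infinite horizon.

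## I. Introduction

Many control tasks require the output to approach a limit from one side, as when a vehicle docks or a tool meets a surface. Krstić and Bement [1] obtained such nonovershooting responses for strict-feedback systems. Their design has been extended to stochastic plants [2] and to adaptive safety filters [3]. These methods need the sign of the control gain.

An unknown sign is usually handled by a Nussbaum gain [4] or by extremum seeking (ES) [5]. Funnel controllers can also enforce output constraints on deterministic plants of unknown sign [6]. Lu, Lyu, Mo, Hong and Yu [7] recently used ES to obtain approximately nonovershooting tracking, motivated by safety filtering under unknown control direction. Their overshoot bound is reduced by raising the gains and the dither frequency $\omega$, while the input amplitude grows like $\sqrt\omega$. The Nussbaum controller in their comparison overshoots heavily. It is natural to ask how much overshoot and effort the unknown direction forces on *every* controller.

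If the drift is known and there is no noise, an arbitrarily weak probe reveals the gain. We therefore place white noise in the input channel. The input must then both learn and steer, which is a dual control problem [8]. Explicit solutions are known for a scalar integrator with bounded input [9], [10] and for certain discrete-time linear minimax problems [11]. For nonlinear plants, the Bayesian value has been characterized by a degenerate Hamilton–Jacobi–Bellman equation [12], and information inequalities give lower bounds for safe adaptation [13]. We know of no earlier exact value for a constrained nonlinear plant of arbitrary relative degree.

The contributions, all for the plant described in the abstract, are the following.

- For an unknown constant gain and a finite horizon, controllers correspond to sequential tests, up to an arbitrarily small slack (Theorem 1). Energy corresponds to sample size, and the uncontrolled success probability $p$ to the level. This gives the optimal success probability under an energy budget in closed form (Theorem 2).
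- For bounded state-dependent gains of fixed sign with $|g|\ge1$, an explicit filter converts any well-posed known-direction design into one for unknown direction (Theorem 3). One application is almost sure asymptotic tracking with zero overshoot.
- We bound the least mean energy for almost sure success from both sides. As $p\to0$, an unknown sign costs $2\ln2+O(p)$ (Theorem 4). An unknown constant magnitude in a compact range costs $\ln\ln(1/p)+O(1)$, after scaling by the squared gain (Theorem 5).

Several ingredients have precedents. Input energy serves as an information clock in [14] and measures information in [15]. For a known gain, minimum-energy conditioning is classical [16], [17]. The Neyman–Pearson lemma is combined with martingale replication in quantile hedging [18]. The new step is to choose the input so that the success probability of the plant, in physical time, equals a test martingale in energy time.

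**Notation.** $\Phi$ is the standard normal distribution function and $z_q=\Phi^{-1}(1-q)$. We write $E[V;F]$ for $E[V1_F]$ and $\mathrm{KL}$ for relative entropy. Total variation distance is $\sup_F|P(F)-Q(F)|$. The standard results of stochastic calculus used below are in [19].

## II. Problem Formulation and Preliminaries

### A. Problem Formulation

The plant is

$$
\begin{aligned}
dx_i&=\big(x_{i+1}+\psi_i(\underline x_i)\big)dt,\quad i=1,\dots,n-1,\\
dx_n&=\big(gu+\psi_n(\underline x_n)\big)dt+dw,
\end{aligned}\tag{1}
$$

with output $x_1$ and $\underline x_i=(x_1,\dots,x_i)$. The $\psi_i$ are known and smooth, $x(0)$ is given, the state is measured, and $w$ is a standard Brownian motion. The gain $g$ is unknown.

The measured signal $X_t=x_n(t)-x_n(0)-\int_0^t\psi_n\,ds$ satisfies

$$dX=gu\,dt+dw.\tag{2}$$

Conversely, $X$ determines $x$ causally up to its escape time. We therefore work on the space of paths $X$, together with an independent random seed available to the controller. Under the measure $P_0$, $X$ is a Brownian motion, so $P_0$ describes the uncontrolled plant. Let $\mathcal F_t$ be the usual filtration generated by $X$ and the seed.

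A *task* $A$ is a Borel set of state trajectories that exist on $[0,T]$. For a smooth reference $y_r$, the nonovershooting task is

$$
A=\big\{x_1-y_r\le D\text{ and }|x|\le R\text{ on }[0,T],\ \ |x_1-y_r|\le\iota\text{ on }[T_1,T]\big\},\tag{3}
$$

where $D\ge0$, $\iota>0$ and $0<T_1\le T$. The choice $D=0$ forbids any overshoot.

**Assumption 1.** The probability $p=P_0(A)$ lies in $(0,1)$.

This holds for (3) if $x_1(0)<y_r(0)+D$ and $R$ is large. Indeed, any smooth output with the initial derivatives prescribed by $x(0)$ is produced by some continuous $X$. We can choose one output that satisfies (3) strictly and another that violates it. The map $X\mapsto x$ is continuous, and Wiener measure has full support.

**Assumption 2.** The gain is either a constant $b\in\mathbb R$ or a member of the class $\mathcal G$, as specified in each result. The class $\mathcal G$ consists of the bounded nonanticipating Borel functionals $g(t,X)$ with $g\ge1$ everywhere or $g\le-1$ everywhere. Neither the sign nor $\bar g=\sup|g|$ is known.

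**Definition 1** (*Controller*). A controller is a progressively measurable process $u$ whose *energy* $\tau_t=\int_0^tu^2ds$ is continuous with values in $[0,\infty]$. It is *nonrandomized* if it does not use the seed.

Let $T_\theta=\inf\{t:\tau_t\ge\theta\}$. While $\tau_t<\infty$, put

$$
Y_t=\int_0^tu\,dX,\qquad Z^g_t=\exp\Big(\int_0^tgu\,dX-\frac12\int_0^tg^2u^2ds\Big).
$$

If the actuator is switched off at $T_\theta$, Girsanov's theorem shows that (2) has a weak solution, unique in law. Its law is $P_g^\theta=Z^g_{T_\theta}P_0$, and under this law

$$dY=gu^2dt+u\,dw,\qquad t\le T_\theta.\tag{4}$$

The closed-loop law on $[0,t]$ is

$$
P_g(F)=E_0[Z^g_t;F,\ \tau_t<\infty]=\lim_{\theta\to\infty}P^\theta_g(F,\ \tau_t<\theta),\qquad F\in\mathcal F_t.\tag{5}
$$

For tasks we take $t=T$, so a run that uses infinite energy is a failure. The loop is *well posed* if (5) has total mass one for every $t$. It then defines a law $P_g$ on the infinite horizon.

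**Problem of interest.**

1. Given a budget $\theta$, maximize $P_g(A,\ \tau_T\le\theta)$ without knowing the direction.
2. Find the least mean energy with which $P_g(A)=1$ can be guaranteed.
3. Make a given known-direction controller work for both directions, for all time.

**Remark 1.** Suppose the noise is $\sigma\,dw$ and $|g|\ge\gamma$, with $\sigma,\gamma>0$ known. The scalings $x/\sigma$, $\gamma u/\sigma$ and $g/\gamma$ give (1), and the physical energy is $(\sigma/\gamma)^2\tau$. When the state is confined to a bounded set, as in (3), a continuous gain $g(x)$ may be truncated outside that set. The gains of [7] are then covered by $\mathcal G$. ∎

### B. Sequential Tests and Time Change

**Definition 2** (*Sequential test*). Let $B$ be a standard Brownian motion in some filtration under a measure $Q_0$. A test is a stopping time $\nu\in[0,\infty]$ at which the hypothesis of zero drift is rejected. Its *level* is $Q_0(\nu<\infty)$. Under drift $b$, it rejects by time $\theta$ with probability

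$$Q_b(\nu\le\theta)=E\big[e^{bB_\nu-b^2\nu/2};\nu\le\theta\big]=E\big[e^{bB_\theta-b^2\theta/2};\nu\le\theta\big].$$

It is *nonrandomized* if the filtration is that of $B$.

**Definition 3** (*Nonvanishing step process*). This is a process with $H_s=H_j\ne0$ on $[s_j,s_{j+1})$. Here $0=s_0<s_1<\cdots\to\infty$ are finite stopping times of the filtration of $B$, and $H_j$ is determined by $B$ up to time $s_j$.

The first lemma gives an approximation whose error bound holds with probability one. This is needed to preserve almost sure guarantees.

**Lemma 1.** Let $K$ be a bounded martingale in the filtration of $B$, and let $\eta>0$. There is a nonvanishing step process $H$ such that, almost surely,

$$\sup_{s\ge0}\Big|K_s-K_0-\int_0^sH\,dB\Big|\le\eta.$$

**Proof.** See the Appendix.

The second lemma turns such a process into a feedback law.

**Lemma 2.** Let $H$ be a nonvanishing step process. Let $\varphi$ be progressively measurable for the filtration of $X$, with $\int_0^t\varphi^2<\infty$ for all $t$ and $\int_0^\infty\varphi^2=\infty$. There are a nonrandomized controller $u$ with $\tau_\infty=\infty$ and a $P_0$-Brownian motion $B$ such that, with $H$ evaluated on this $B$ and whenever $\tau_t<\infty$,

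$$
u_t=\frac{\varphi_t}{H_{\tau_t}},\qquad Y_t=B_{\tau_t},\qquad \int_0^t\varphi\,dX=\int_0^{\tau_t}H\,dB.\tag{6}
$$

**Proof.** See the Appendix.

## III. Main Results

We begin with the equivalence and the problem with an energy budget. We then construct the filter and bound the energy needed for almost sure success. The section ends with infinite-horizon tracking and safety filtering.

By martingale representation, the conditional success probability of the uncontrolled plant is

$$N_t=P_0(A\mid\mathcal F_t)=p+\int_0^t\varphi\,dX,\qquad t\le T.\tag{7}$$

It satisfies $0\le N\le1$ and $N_T=1_A$, and it does not involve the gain. We set $\varphi=1$ after $T$, as a device for the proofs.

**Remark 2.** The controller (6) enforces $N_t=M_{\tau_t}$, where $M=p+\int H\,dB$ is ours to choose. This is an identity between functionals of the measured path, so it holds whatever the gain is. We will choose $M$ to stay positive and to exceed one when a given test rejects. The plant then succeeds whenever the test detects that the actuator has an effect. ∎

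**Theorem 1.** Consider (1) with a constant gain under Assumption 1.

**i)** For every controller there is a test $\nu$ of level at most $p$ such that

$$P_b(A,\ \tau_T\le\theta)=Q_b(\nu\le\theta)\qquad\text{for all }b\in\mathbb R,\ \theta>0.\tag{8}$$

**ii)** For every nonrandomized test $\nu$ of level $q<p$ there is a nonrandomized controller such that

$$P_b(A,\ \tau_T\le\theta)\ge Q_b(\nu\le\theta)\qquad\text{for all }b\in\mathbb R,\ \theta>0.\tag{9}$$

For a randomized test of level $q<p$ and any $\delta>0$, the same holds with $\theta+\delta$ on the left.

**Proof.** **i)** Redefine $u=1$ after $T$ and let $C_s=\inf\{t:\tau_t>s\}$. By the Dambis–Dubins–Schwarz theorem, $B_s=Y_{C_s}$ is a $P_0$-Brownian motion for the filtration $\mathcal F_{C_s}$, and $Y_t=B_{\tau_t}$ while $\tau_t<\infty$.

Put $\nu=\tau_T$ on $A$ and $\nu=\infty$ otherwise. Since

$$\{\nu\le s\}=A\cap\{T\le C_s\}\in\mathcal F_{C_s},$$

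$\nu$ is a test. Its level is at most $P_0(A)=p$. On $\{\nu<\infty\}$ we have $Z_T^b=e^{bB_\nu-b^2\nu/2}$, which gives (8).

**ii)** Let $K_s=Q_0(\nu<\infty\mid B_{[0,s]})$. Then $K_0=q$, $K\ge0$, and $K_\nu=1$ on $\{\nu<\infty\}$. Lemma 1 with $\eta=(p-q)/2$ provides $H$ such that

$$M_s:=p+\int_0^sH\,dB\ge K_s+\eta\qquad\text{for all }s.$$

Hence $M>0$, and $M_\nu>1$ on $\{\nu<\infty\}$.

Apply the controller of Lemma 2 and evaluate $\nu$ and $M$ on the Brownian motion it produces. By (6) and (7), $N_t=M_{\tau_t}$ for all $t\le T$ with $\tau_t<\infty$. Suppose $\nu<\infty$. Since $N\le1$, the continuous function $\tau$ cannot reach $\nu$ on $[0,T]$. Thus $\tau_T<\nu$, and

$$1_A=N_T=M_{\tau_T}>0.$$

We have shown that $\{\nu\le\theta\}\subset A\cap\{\tau_T<\theta\}$ up to a $P_0$-null set. For every bounded gain it follows that

$$P_g(A,\ \tau_T\le\theta)\ge P^\theta_g(A,\ \tau_T<\theta)\ge P_g^\theta(\nu\le\theta).\tag{10}$$

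For $g\equiv b$, the density of $P_b^\theta$ is $e^{bB_\theta-b^2\theta/2}$. This proves (9).

Now let $\nu$ be randomized, and take a right-continuous version of $F_s=Q_0(\nu\le s\mid B)$. It depends only on $B_{[0,s]}$, because later increments are independent of the past. For an independent uniform variable $U$, the time $\tilde\nu(B,U)=\inf\{s:F_s\ge U\}$ has the same joint law with $B$ as $\nu$. Define

$$\nu'=\delta+\tilde\nu\Big(B_{\delta+\cdot}-B_\delta,\ \Phi\big((2B_{\delta/2}-B_\delta)/\sqrt\delta\big)\Big).$$

Under every drift, the second argument is uniform and independent of the first. So $\nu'$ is a nonrandomized test of level $q$ with $Q_b(\nu'\le\theta+\delta)=Q_b(\nu\le\theta)$. Apply (9) to $\nu'$. ∎

In particular, the relative degree, the nonlinearities and the shape of the constraint affect these performance limits only through $p$. To solve the first problem, define

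$$\Pi(p,v)=\Phi(v-z_{p/2})+\Phi(-v-z_{p/2}).$$

**Theorem 2.** Let Assumption 1 hold and fix $\theta>0$.

**i)** For every $b>0$, the optimal success probabilities with unknown and known direction are

$$\sup_u\ \min_{g\equiv\pm b}P_g(A,\ \tau_T\le\theta)=\Pi(p,b\sqrt\theta),\tag{11}$$

$$\sup_u\ P_b(A,\ \tau_T\le\theta)=\Phi(b\sqrt\theta-z_p).\tag{12}$$

**ii)** For each $q\in(0,p)$, a single nonrandomized controller satisfies

$$
\begin{aligned}
P_b(A,\ \tau_T\le\theta)&\ge\Pi(q,|b|\sqrt\theta)&&\text{for all }b\in\mathbb R,\\
P_g(A,\ \tau_T\le\theta)&\ge\Phi(\sqrt\theta-z_{q/2})&&\text{for all }g\in\mathcal G.
\end{aligned}
$$

**Proof.** By (8), the average success probability under $b$ and $-b$ is

$$E\big[e^{-b^2\theta/2}\cosh(bB_\theta);\nu\le\theta\big],\qquad\text{where }Q_0(\nu\le\theta)\le p.$$

The integrand increases with $|B_\theta|$. By the Neyman–Pearson lemma, the expectation is at most the one over $\{|B_\theta|>z_{p/2}\sqrt\theta\}$, which equals $\Pi(p,b\sqrt\theta)$. This is the upper bound in (11).

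Next, let $\nu=\theta$ if $|B_\theta|>z_{q/2}\sqrt\theta$, and $\nu=\infty$ otherwise. This test has level $q$, so (9) gives the first inequality in ii). Letting $q\uparrow p$ proves (11). The same two steps with a one-sided rejection region prove (12).

Finally, let $g\ge1$. By (4),

$$B_\theta=Y_{T_\theta}\ge\theta+\int_0^{T_\theta}u\,dw.$$

The integral has total quadratic variation $\theta$, so it has law $\mathcal N(0,\theta)$ under $P_g^\theta$. Now (10) gives the second inequality in ii). The case $g\le-1$ is symmetric. ∎

**Remark 3.** As $q\uparrow p$, $\Pi(q,v)\to\Pi(p,v)$ uniformly in $v$. Under a fixed budget, one controller is therefore nearly optimal for all gain magnitudes at once. Part ii) also locates the minimax value over $\mathcal G$ to within $\Phi(-\sqrt\theta-z_{p/2})<p/2$.

Formula (11) determines the unavoidable overshoot as well. Write $p(D)$ for the uncontrolled probability of (3). Against the gains $\pm b$, the overshoot limit $D$ can be met with confidence $c$ and energy $\theta$ if $\Pi(p(D),b\sqrt\theta)>c$. No controller can meet it if $\Pi(p(D),b\sqrt\theta)<c$. ∎

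We now give a closed-form design. Let $\alpha$ be any nonrandomized controller intended for a positive gain, and fix $\varepsilon\in(0,1]$. The *direction filter* has a sign $\chi\in\{-1,1\}$ and a scalar state $r\ge\varepsilon$:

$$
\begin{gathered}
u=\chi\,\alpha\coth r,\qquad dr=\alpha\coth r\;dX,\qquad r_0=2\varepsilon,\\
(\chi,r)\ \text{is reset to}\ (-\chi,2\varepsilon)\ \text{whenever }r\text{ falls to }\varepsilon.
\end{gathered}\tag{13}
$$

The initial sign $\chi_0$ is a fair coin. Since $\coth$ is bounded and Lipschitz on $[\varepsilon,\infty)$, (13) has a unique solution adapted to $X$ and $\chi_0$ as long as $\int_0^t\alpha^2<\infty$. Each reset requires the continuous process $\int\alpha\coth r\,dX$ to fall by $\varepsilon$, so resets cannot accumulate. Moreover,

$$|\alpha|\le|u|\le|\alpha|\coth\varepsilon.\tag{14}$$

For equally likely gains $\pm1$, the posterior mean of the gain is $\tanh Y$. The filter approximates the certainty-equivalence law $\alpha/\tanh Y$, and it uses hysteresis [20] to cross the singularity at $Y=0$.

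Let $k_t$ be the number of resets up to time $t$, and put

$$
\Lambda_t=\exp\Big(\int_0^t\alpha\,dX-\frac12\int_0^t\alpha^2ds\Big),\qquad
\Delta_t=\ln\cosh2\varepsilon+k_t\ln\frac{\cosh2\varepsilon}{\cosh\varepsilon}.
$$

**Lemma 3.** While $\tau_t<\infty$,

$$|Y_t|\le r_t\le|Y_t|+2\varepsilon,\qquad \chi_tr_t\ge Y_t-2\varepsilon,\tag{15}$$

$$\Lambda_t=e^{-\tau_t/2-\Delta_t}\cosh r_t.\tag{16}$$

For all $g\in\mathcal G$ and $\theta>0$,

$$E_g^\theta k_{T_\theta}\le1+1/\varepsilon,\qquad E_g^\theta\Delta_{T_\theta}\le5\varepsilon.\tag{17}$$

**Proof.** The process $\chi(r-3\varepsilon/2)$ is unchanged by resets and has differential $u\,dX$. It therefore equals $Y+\chi_0\varepsilon/2$. Hence $\chi Y\in\{r-\varepsilon,r-2\varepsilon\}$, and (15) follows from $r\ge\varepsilon$.

Between resets, Itô's formula gives

$$d\ln\cosh r=\alpha\,dX+\tfrac12(u^2-\alpha^2)dt=d\ln\Lambda+\tfrac12d\tau.$$

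Adding the jumps at the resets proves (16).

Replacing $(g,\chi_0)$ by $(-g,-\chi_0)$ does not change the equation for $X$, so assume $g\ge1$. By (4), $e^{-2Y}$ stopped at $T_\theta$ is a nonnegative supermartingale. A phase with $\chi=1$ ends only if $Y$ falls by $\varepsilon$ from its value at the start of the phase. By the maximal inequality, this has conditional probability at most $e^{-2\varepsilon}$.

The mean number of resets from $1$ to $-1$ is thus at most $1/(e^{2\varepsilon}-1)\le1/(2\varepsilon)$. Resets alternate, which gives the first bound in (17). The second follows from $\ln\cosh2\varepsilon\le2\varepsilon^2$ and $\ln(\cosh2\varepsilon/\cosh\varepsilon)\le3\varepsilon^2/2$. ∎

**Theorem 3.** Let $g\in\mathcal G$. Suppose that the known-direction loop $u=\operatorname{sign}(g)\alpha$ is well posed, with law $P_g^\alpha$. Then the loop (1), (13) is well posed, and the following hold on $[0,\infty)$.

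**i)** With $\alpha$ evaluated along the actual trajectory,

$$
E_g\int_0^\infty(u^2-\alpha^2)dt\le2\ln2,\qquad
E_g\int_0^\infty|g|\,\big(u-\operatorname{sign}(g)\alpha\big)^2dt\le2\ln2+8\varepsilon.\tag{18}
$$

The mean number of resets is at most $1+1/\varepsilon$.

**ii)** $\mathrm{KL}(P_g\,\|\,P_g^\alpha)\le\bar g\,(\ln2+4\varepsilon)$. In particular, every property of the state trajectory that holds almost surely with known direction also holds almost surely under (13).

**iii)** If $g\equiv1$ or $g\equiv-1$, the two laws of the state trajectory are within $2\varepsilon$ in total variation.

**Proof.** As before, assume $g\ge1$. Let $f\ge0$ be a $C^2$ function with $gf'(Y)+\frac12f''(Y)\le-\lambda$ for some process $\lambda\ge0$. Then (4), Itô's formula and localization give

$$E_g^\theta\int_0^{T_\theta}\lambda u^2dt\le f(0).\tag{19}$$

First take $f(y)=2e^{-2y}\ln(1+e^{2y})$. This function is decreasing, $f(0)=2\ln2$, and $f'+\frac12f''=-\operatorname{sech}^2y$. So we may take $\lambda=\operatorname{sech}^2Y$. By (15),

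$$u^2-\alpha^2=u^2\operatorname{sech}^2r\le\lambda u^2.$$

Next take $f(y)=2\ln(1+e^{-2(y-2\varepsilon)})$, so that $f(0)\le2\ln2+8\varepsilon$. With $m=\tanh(Y-2\varepsilon)$,

$$gf'+\tfrac12f''=-2g(1-m)+(1-m^2)\le-g(1-m)^2.$$

By (15), $(u-\alpha)^2=u^2\big(1-\tanh(\chi r)\big)^2\le u^2(1-m)^2$. Thus (19) proves both bounds in (18) for the integrals stopped at $T_\theta$.

By Girsanov's formula, the relative entropy of $P_g^\theta$ with respect to $P_g^\alpha$ on $\mathcal F_{t\wedge T_\theta}$ is

$$\frac12E_g^\theta\int_0^{t\wedge T_\theta}g^2(u-\alpha)^2ds\le\kappa:=\bar g(\ln2+4\varepsilon).\tag{20}$$

Applying the data-processing inequality to the event $F=\{T_\theta\le t\}$ gives

$$P_g^\theta(F)\,\ln\frac1{P_g^\alpha(F)}\le\kappa+\ln2.$$

By (14) and the well-posedness of the nominal loop, $P_g^\alpha(F)\to0$ as $\theta\to\infty$. Hence $P_g^\theta(F)\to0$, and the filtered loop is well posed. Part i) now follows from (17) and the stopped bounds by monotone convergence.

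Under both laws, $t\wedge T_\theta\to\infty$ as $t,\theta\to\infty$. Relative entropy is the supremum of its restrictions to an increasing generating family of $\sigma$-fields, so (20) gives the bound in ii). Finite relative entropy implies absolute continuity, which proves the rest of ii).

For iii), let $g\equiv1$. Reversing $\chi_0$ reverses $Y$ and leaves $r$ and $\tau$ unchanged. Averaging over the coin, the law of $X$ on $[0,t]$ has density $e^{-\tau_t/2}\cosh Y_t$ on $\{\tau_t<\infty\}$. By (15), (16) and $\Delta_t\ge0$,

$$e^{-\tau_t/2}\cosh Y_t\ge e^{-2\varepsilon}\Lambda_t.$$

By (14), the nominal law has density $\Lambda_t$ on the same set. So $P_g\ge e^{-2\varepsilon}P_g^\alpha$ on finite-horizon events of $X$, and by the monotone class theorem on all events of $X$. The total variation distance is at most $1-e^{-2\varepsilon}\le2\varepsilon$. ∎

The next result shows that the constant $2\ln2$ is intrinsic to the problem. Define

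$$J=\inf\Big\{\sup_{g\in\mathcal G}E_g\tau_T:\ P_g(A)=1\text{ for all }g\in\mathcal G\Big\},$$

where the infimum is over controllers. Define $J_+$ in the same way using only the positive gains in $\mathcal G$.

**Theorem 4.** Under Assumption 1, $J_+=2\ln(1/p)$ and

$$2\ln(2/p)-2p\ \le\ J\ \le\ 2\ln(2/p).\tag{21}$$

The lower bound already holds for the two gains $g\equiv\pm1$. The filter (13) with $\alpha=\varphi/N$ achieves $P_g(A)=1$ and $E_g\tau_T\le2\ln(2/p)+10\varepsilon$ for every $g\in\mathcal G$.

**Proof.** Let $\alpha=\varphi/N$ until time $T$ or the first zero of $N$, and $\alpha=0$ afterwards. This is the classical conditioning drift [16], [17]. While $N$ is positive, $\Lambda_t=N_t/p\le1/p$. A stochastic exponential with finite quadratic variation is positive, so $N$ cannot reach zero while $\int\alpha^2$ is finite. By (14), $\tau_T<\infty$ therefore implies $N_T>0$, which means that $A$ occurs.

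Assume $g\ge1$. From (15), (16) and $\cosh r\ge e^r/2$,

$$Y_t-\tau_t/2\le\ln(2/p)+\Delta_t.$$

Take expectations at time $T\wedge T_\theta$. By (4), the mean of $Y$ is at least the mean of $\tau$. With (17),

$$E_g^\theta(\tau_T\wedge\theta)\le2\ln(2/p)+10\varepsilon.$$

Markov's inequality gives $P_g^\theta(\tau_T\ge\theta)\to0$. Hence $P_g(A)=1$, and the energy bound follows by monotone convergence. The case $g\le-1$ is symmetric. Letting $\varepsilon\to0$ proves the upper bound in (21).

For positive gains and $u=\alpha$, the same argument starts from $Y-\tau/2=\ln\Lambda\le\ln(1/p)$. It gives $J_+\le2\ln(1/p)$.

For the lower bounds, let $S=A\cap\{\tau_T<\infty\}$, so that $P_0(S)\le p$. Jensen's inequality gives

$$E_0[Z\ln Z;S]\ge\ln(1/p)\quad\text{whenever }Z\ge0,\ E_0[Z;S]=1.\tag{22}$$

If $P_b(A)=1$ and $E_b\tau_T<\infty$, then $\ln Z_T^b=b\int_0^Tu\,dw+b^2\tau_T/2$ under $P_b$. Therefore

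$$E_0[Z_T^b\ln Z_T^b;S]=\tfrac12b^2E_b\tau_T.\tag{23}$$

Taking $b=1$ gives $J_+\ge2\ln(1/p)$.

Now suppose a controller succeeds almost surely, with finite mean energy, for both $b=1$ and $b=-1$. Put $Z_\pm=Z_T^{\pm1}$ and $Z=(Z_++Z_-)/2$. The inequality $\ln(1+v)\le\sqrt v$ gives $Z_\pm\ln(2Z/Z_\pm)\le\sqrt{Z_+Z_-}$. Since $Z_+Z_-=e^{-\tau_T}\le1$,

$$Z_+\ln Z_++Z_-\ln Z_-\ge2Z\ln(2Z)-2.$$

Integrating over $S$ and using (22) and (23),

$$\tfrac12\big(E_1\tau_T+E_{-1}\tau_T\big)\ge2\ln(2/p)-2p.\qquad∎$$

**Remark 4.** By (23), half the mean energy under a unit gain is a relative entropy, a relation familiar from Duncan's formula [21]. In these units, an unknown direction costs at most one bit, and the cost tends to one bit as $p\to0$. ∎

Theorem 4 uses a known lower bound on $|g|$. For constant gains, Theorem 1 removes this requirement through Robbins's tests of power one [22]. The resulting expansion is the counterpart for control of Pollak's result for tests [23].

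**Theorem 5.** Let Assumption 1 hold and put $L=\ln(1/p)$. There is a nonrandomized controller with $P_b(A)=1$ for every constant $b\ne0$. For any $0<b_1<b_2$, it satisfies

$$\sup_{b_1\le|b|\le b_2}b^2E_b\tau_T\le2L+\ln L+O(1)\qquad\text{as }p\to0.$$

Every controller with $P_b(A)=1$ for all $b\in[b_1,b_2]$ satisfies

$$\sup_{b_1\le b\le b_2}b^2E_b\tau_T\ge2L+\ln L-O(1).$$

The $O(1)$ terms are bounded in terms of $b_1$ and $b_2$ alone.

**Proof.** Let $\nu$ be the first time the positive $Q_0$-martingale $(1+s)^{-1/2}\exp\big(B_s^2/(2+2s)\big)$ reaches $2/p$. Its level is at most $p/2$. For $s\le\nu$,

$$2bB_s-b^2(1+s)\le\frac{B_s^2}{1+s}\le2\ln(2/p)+\ln(1+s).$$

Let $\mu$ be the mean of $\nu\wedge\theta$ under drift $b\neq0$. Optional stopping and Jensen's inequality give

$$b^2\mu\le b^2+2\ln(2/p)+\ln(1+\mu).$$

So $\mu$ is bounded uniformly in $\theta$, and $Q_b(\nu<\infty)=1$. For $b_1\le|b|\le b_2$, the inequality first gives $\mu=O(L)$ and then $b^2\mu\le2L+\ln L+O(1)$. Theorem 1 ii) supplies the controller.

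For the converse, assume the supremum is finite and let $\ell=b_2-b_1$. On $S$ define

$$
Z=\frac1\ell\int_{b_1}^{b_2}Z_T^b\,db,\qquad \varpi(b)=\frac{Z_T^b}{\ell Z},\qquad I=\int_{b_1}^{b_2}\varpi\ln(\ell\varpi)\,db\ge0.
$$

Averaging (23) over $b$ and applying (22),

$$\frac1\ell\int_{b_1}^{b_2}b^2E_b\tau_T\,db\ge2L+2E_0[ZI;S].\tag{24}$$

When $\tau_T>0$, $\varpi$ is a normal density of variance $1/\tau_T$ conditioned on an interval. Its variance is at most $1/\tau_T$, so its entropy is at most $\frac12\ln(2\pi e/\tau_T)$. Hence $I\ge\frac12\ln\big(\ell^2\tau_T/(2\pi e)\big)$.

Since $(Z_T^b)^2=Z_T^{2b}e^{b^2\tau_T}$, the Cauchy–Schwarz inequality gives $P_b(\tau_T\le\theta)\le(pe^{b^2\theta})^{1/2}$. For $\theta=L/(2b_2^2)$ this is at most $p^{1/4}$. Therefore

$$2E_0[ZI;S]\ge(1-p^{1/4})\big(\ln L-O(1)\big)=\ln L-O(1),$$

and (24) completes the proof. ∎

Finally, Theorem 3 gives a fully explicit controller for the tracking objective of [7] in the presence of noise. Suppose $y_r$ and its first $n$ derivatives are bounded, and $x_1(0)<y_r(0)$. Following [1], define

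$$h_1=x_1-y_r,\qquad h_{i+1}=\dot h_i+c_ih_i,\quad i=1,\dots,n-1.$$

Choose the $c_i>0$ successively so large that every $h_i(0)<0$. Then $dh_n=(\Psi+gu)dt+dw$, where $x$ and $\Psi$ are bounded whenever $h$ is. Let $\rho(t)=\rho_0/(1+t)$ with $\rho_0>-h_n(0)$. Until $h_n$ leaves $(-\rho,0)$, put

$$\alpha=\frac1{h_n}+\frac1{h_n+\rho},\tag{25}$$

and put $\alpha=0$ afterwards.

**Corollary 1.** Under these conditions, for every $g\in\mathcal G$ the loop (1), (13), (25) is well posed. Almost surely the state is bounded, $x_1(t)<y_r(t)$ for all $t\ge0$, and $x_1(t)-y_r(t)\to0$.

**Proof.** By Theorem 3, it suffices to treat the known-direction loop. While $h_n\in(-\rho,0)$, the stable cascade $\dot h_i=-c_ih_i+h_{i+1}$ keeps $h$, $x$ and $\Psi$ within deterministic bounds.

Put $a_1=-1/h_n$ and $a_2=1/(h_n+\rho)$. Then $\alpha=a_2-a_1$ and $a_1a_2=(a_1+a_2)/\rho$. On each bounded time interval, the drift of $V=\ln(a_1a_2)$ satisfies

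$$
-|g|\alpha^2-\Psi\alpha-\dot\rho\,a_2+\tfrac12(a_1^2+a_2^2)\le-\tfrac12(a_1^2+a_2^2)+C(a_1+a_2)\le C^2
$$

for a constant $C$. The function $V$ is bounded below and tends to infinity at both ends of $(-\rho,0)$. Optional stopping shows that $V$ reaches level $j$ in that time interval with probability $O(1/j)$.

Hence $h_n$ never leaves $(-\rho,0)$, and $\alpha$ has finite energy on bounded intervals. The cascade then gives $h_1<0$ and $h_1\to0$. ∎

The same argument applies when $\alpha$ is the output of a safety filter acting on a user's command. If that safety filter is well posed and almost surely safe for (1) with known direction, then following it by (13) is almost surely safe with unknown direction. By (18), the total mean-square change in the input is at most $2\ln2+8\varepsilon$.

## IV. Illustrative Examples

The numbers in this section are computed from the formulas above.

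Consider first $dx=gu\,dt+dw$ with $x(0)=-d<0$ and $A=\{x\le0\text{ on }[0,T]\}$. The reflection principle gives $p=2\Phi(d/\sqrt T)-1$. The nominal law in Theorem 4 is

$$
\alpha=-\frac{2\,\Phi'\big(x/\sqrt{T-t}\big)}{\sqrt{T-t}\,\big[2\Phi\big(-x/\sqrt{T-t}\big)-1\big]}.
$$

For $p=10^{-3}$ and $|g|\equiv1$, Theorems 2 and 4 give the following limits. They are the same for every plant (1) and every task with this value of $p$.

| Quantity | Known direction | Unknown direction |
|---|---|---|
| Least budget for success probability $0.99$ | 29.34 | 31.55 |
| Least mean energy for almost sure success | 13.82 | 15.20 |

The unknown direction raises the budget by $2.21$. A separate fixed-energy experiment that identifies the sign with probability $0.99$ would already use $z_{0.01}^2\approx5.41$.

Next, add noise to the example of [7]:

$$dx_1=x_2\,dt,\qquad dx_2=\big[\pm(0.2\sin x_2+1.2)u+x_1^2\big]dt+dw,$$

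with $y_r=-\sin(0.4t)$ and $x(0)=(-0.5,0)$. The gain belongs to $\mathcal G$ for either sign. Taking $c_1=2$ gives $h_1(0)=-0.5$ and $h_2(0)=-0.6$, so we may take $\rho_0=1$.

With $\varepsilon=0.1$, the controller (13), (25) almost surely tracks the reference asymptotically without ever crossing it. On average, the filter changes its sign at most 11 times and adds at most $1.39$ to the energy over the entire run. The nominal input (25) is not uniformly bounded, since it must confine the noise to a shrinking interval.

## V. Conclusion

For strict-feedback systems with known drift and white noise in the input channel, finite-horizon nonovershooting control under an unknown constant gain reduces to sequential testing. This gives the exact trade-off between overshoot, confidence and energy at every relative degree. For bounded state-dependent gains of fixed sign with $|g|\ge1$, not knowing the sign adds at most $2\ln2$ to the minimax mean energy for almost sure success, and the bound is sharp as $p\to0$. An explicit filter approaches this bound and transfers almost sure guarantees from known-direction designs. Input amplitude limits, noise in the other state equations and gains that change sign are not covered by these results.

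## Appendix

**Proof of Lemma 1.** Write $K=K_0+\int H^*dB$, where $E\int_0^\infty(H^*)^2ds<\infty$. Let $\eta_i=2^{-i}\eta$ for $i\ge1$.

Adapted step processes on deterministic locally finite grids are dense among square-integrable progressive processes. Their zero values can be replaced by nonzero constants with an arbitrarily small total $L^2$ error. Hence there are nonvanishing step processes $H^i$ with

$$E\int_0^\infty(H^i-H^*)^2ds\le2^{-i}\eta_i^2.$$

Set $\zeta_0=0$ and

$$\zeta_i=\inf\Big\{s\ge\zeta_{i-1}:\ \Big|\int_{\zeta_{i-1}}^s(H^i-H^*)\,dB\Big|=\eta_i\Big\},$$

with $\inf\emptyset=\infty$. The maximal inequality gives $Q_0(\zeta_i<\infty)\le2^{-i}$. So almost surely only finitely many $\zeta_i$ are finite.

Define $H=H^i$ on $[\zeta_{i-1},\zeta_i)$. Its steps begin at the finite $\zeta_i$ and at the grid points of the approximation in use. These are stopping times without a finite accumulation point, so $H$ is a nonvanishing step process. The $i$th stage contributes an error of at most $\eta_i$ at every time, and $\sum_i\eta_i=\eta$. ∎

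**Proof of Lemma 2.** Stopping times of the Brownian filtration are predictable. After modification on null sets, we may therefore regard each $s_j$ as a stopping time on canonical path space, and $H_j$ as a Borel function of the path stopped at $s_j$. If a second path agrees with a given path up to its time $s_j$, both have the same values of $s_i$ and $H_i$ for $i\le j$.

We construct controllers $u^j$ recursively, starting from $t_0=0$ and $u^0=\varphi/H_0$. Each will be $\varphi$ multiplied by a nonzero factor with finitely many steps. Its energy $\tau^j$ is thus finite on bounded intervals and tends to infinity. The Dambis–Dubins–Schwarz theorem gives a $P_0$-Brownian motion $B^j$ with

$$\int_0^tu^j\,dX=B^j_{\tau^j_t}.$$

Let $t_{j+1}$ be the first time $\tau^j$ reaches $s_{j+1}(B^j)$. The path of $B^j$ up to $\tau^j_t$ is determined by $X$ up to $t$. Therefore $t_{j+1}$ is a stopping time, and $H_{j+1}(B^j)$ is known at that time. Define

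$$
u^{j+1}_t=\begin{cases}u^j_t,&t<t_{j+1},\\ \varphi_t/H_{j+1}(B^j),&t\ge t_{j+1}.\end{cases}
$$

Then $B^{j+1}=B^j$ up to $s_{j+1}(B^j)$, so later stages do not alter the steps already chosen.

The variables $s_{j+1}(B^j)$ increase with $j$ and have the same laws as $s_{j+1}$. They therefore tend to infinity almost surely. On every bounded interval the $B^j$ eventually coincide, and their limit $B$ is a Brownian motion.

Let $u=u^j$ on $[t_j,t_{j+1})$, and $u=0$ from $\lim_jt_j$ onward. Then $\tau_{t_j}=s_j(B)\to\infty$, and $\tau$ is continuous with values in $[0,\infty]$. If $\tau_t<\infty$, then $t\in[t_j,t_{j+1})$ for some $j$. On that interval $u_t=\varphi_t/H_j$, $Y_t=B_{\tau_t}$, and

$$\int_{t_j}^t\varphi\,dX=H_j\,(B_{\tau_t}-B_{s_j}).$$

Summing over the steps proves (6). ∎
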